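# Noise2Knockoff: Characterizing All Admissible Denoisers without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised denoisers are often learned knowing only that the noise is zero-mean and conditionally independent across pixels. Many combinations of clean images and noise then explain the same data. We call a denoiser *admissible* if no other denoiser matches its mean squared error under all of these explanations and improves it under one. We determine the admissible denoisers for every distribution of noisy images with finite variance. They are exactly the functions that *Noise2Noise* can learn from *knockoff bursts* of every length. A knockoff burst is a stack of $k$ images, each distributed as the data, whose law is unchanged by shuffling the $k$ values at any pixel. Bursts of length $k$ give the admissible set up to a dilation by $k/(k-1)$. This factor is sharp and does not depend on the number of pixels.

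Training against the worst burst gives *Noise2Knockoff*. Its population optimum is never worse than the best $\mathcal J$-invariant denoiser, and its guaranteed gain tends to the largest possible as $k$ grows. In general this gain cannot be derived from the $\mathcal J$-invariance identities, which capture independence for three grey levels but not for four. On image manifolds satisfying a redundancy condition and a leverage condition, the low-noise error of *Noise2Knockoff* is within $(k+1)/(k-1)$ of a least-squares oracle that knows the manifold and the noise variances. Our results are information-theoretic: we give a consistent estimator for bounded images, but no efficient general algorithm.

## 1 Introduction

Image denoisers are best trained against clean targets or, as in *Noise2Noise* [2], against a second noisy copy of each image. In many applications neither is available.

Methods for this setting fall into two groups. The first uses full or partial knowledge of the noise, for example to synthesize noisy pairs [6, 7] or to estimate the risk [9]. The second assumes only that the noise is zero-mean and independent across pixels. It uses $\mathcal J$-invariant functions, which predict each pixel without looking at it [3, 4, 5]. A recent survey describes the choice as a trade-off, in which less knowledge of the noise forces stronger constraints on the denoiser [11].

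Xie, Wang and Ji [1] argued that $\mathcal J$-invariance is too restrictive. Their method, *Noise2Same*, instead minimizes an upper bound on the supervised loss that holds for every denoiser. This raises a basic question. If we know the distribution of the noisy images, and only that the noise is zero-mean and independent, which denoisers are worth using? The question is hard because it ranges over all ways of splitting a high-dimensional distribution into signal and noise.

In this work, we show that this search can be replaced by a single symmetry, the one that defines knockoffs in variable selection [12]. Our contributions are as follows.

- **Noisy pairs without a noise model (Theorem 2).** The mean of any knockoff burst is exactly the clean image of some explanation of the data. Every explanation is approximated in this way, with per-pixel error independent of the dimension.
- **All admissible denoisers (Theorem 3).** They are the *Noise2Noise* regressions obtainable from bursts of every length. Projecting any denoiser onto this set gives the largest improvement that can be guaranteed without a noise model.
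- **A strictly stronger foundation (Theorem 1, Section 5.1).** The theory of [1, 3, 4] uses independence through one family of identities. For an explicit distribution with $m$ pixels and four grey levels, these identities certify no improvement on a total error of at least $m-4$. A single knockoff gives total error at most $16$.
- **Supervised accuracy on manifolds (Theorem 4).** Suppose that the clean images have a continuous density on a manifold satisfying two geometric conditions, and that the noise is Gaussian with unknown signal-dependent variances. As the noise vanishes and $k$ grows, our denoiser attains the supervised optimum. Every $\mathcal J$-invariant denoiser loses a constant factor.

Apart from one consistency statement, these results concern population losses over unrestricted functions. We report no experiments.

## 2 Background and Related Studies

**Explanations of Noisy Images.** Let the noisy image $x\in\mathbb R^m$ have law $P$, with $\mathbb E|x|^2<\infty$. A denoiser is an element of $L^2(P;\mathbb R^m)$. We write $|\cdot|$ for the Euclidean norm, $\langle f,h\rangle=\mathbb E[f(x)\cdot h(x)]$ and $\|f\|^2=\langle f,f\rangle$. The identity map is $\mathrm{id}$.

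**Definition 1.** An *explanation* of $P$ is a pair $(z,x)$ such that $x\sim P$ and the pixels of $x$ are independent given $z$. Its clean image is $y=\mathbb E[x\mid z]$.

The latent variable $z$ holds the scene and the acquisition conditions. The noise may therefore depend on the signal and vary across pixels and images. Our guarantees carry over to any narrower class of noise, while our optimality statements refer to this class.

Each explanation has a risk, a noise energy and a supervised optimum:
$$R(f)=\mathbb E|f(x)-y|^2,\qquad N=\mathbb E|x-y|^2,\qquad b(x)=\mathbb E[y\mid x].$$
Expanding the squares gives
$$R(f)=R(b)+\|f-b\|^2,\tag{1}$$
$$R(f)+N=\|f-\mathrm{id}\|^2+2\langle f,\mathrm{id}-b\rangle.\tag{2}$$
Let $\mathcal B$ be the set of supervised optima of all explanations of $P$. It contains $\mathrm{id}$, since $z=x$ is an explanation.

**Definition 2.** A denoiser $f$ is *admissible* for $P$ if no $f'$ satisfies $R(f')\le R(f)$ under every explanation, with strict inequality under one.

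**$\mathcal J$-Invariant Denoising.** A function is $\mathcal J$-invariant for a partition $\mathcal J$ of the pixels if $f(x)_J$ does not depend on $x_J$ for each $J\in\mathcal J$ [4]. For such functions the last term of (2) vanishes. The best of them, over all partitions and under every explanation, is the *blind-spot denoiser*
$$g(x)_j=\mathbb E[x_j\mid x_{-j}],$$
where $x_{-j}$ omits pixel $j$. With $V_j=\mathbb E(x_j-g(x)_j)^2$ and $V=\sum_jV_j$, we have
$$R(g)+N=V.\tag{3}$$

**Synthetic Noisy Pairs.** *Noisier2Noise* [6] and *Recorrupted-to-Recorrupted* [7] build pairs using knowledge of the noise. *Neighbor2Neighbor* [8] uses adjacent pixels, whose clean values differ. *Learning to Recorrupt* [10] learns the added noise, and relates its loss to a constrained supervised loss under moment conditions. These works construct particular pairs. We characterize all pairs that are compatible with the data.

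**Knockoffs and Uncertain Noise.** Model-X knockoffs are due to Candès et al. [12], and multiple knockoffs to Roquero Gimenez and Zou [13]. Conditionally independent redraws are known to be knockoffs [14]. Our converse conditions on order statistics, as in finite de Finetti theory [15].

Minimax denoising over the channels compatible with the data was studied for discrete signals in [16]. The linear version of our problem is the Frisch scheme [17], and the link between admissibility and Bayes rules goes back to Wald [22]. To our knowledge, the equivalence between knockoffs and admissible denoisers is new.

## 3 Analysis of the $\mathcal J$-Invariance Identities

In this section, we examine how far the existing theory reaches. Section 3.1 solves the *Noise2Same* loss for single-pixel masks. Section 3.2 gives a limitation of every bound derived from the same identities.

### 3.1 The Noise2Same Loss: Does Its Optimum Use the Center Pixel?

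Let $x^{\setminus j}$ be $x$ with pixel $j$ replaced by a value that is independent of $x_j$ given $x_{-j}$. With single-pixel masks, the loss of [1] is
$$\frac1m\sum_j\Big[\mathbb E\big(f(x)_j-x_j\big)^2+\lambda\sqrt{\mathbb E\big(f(x)_j-f(x^{\setminus j})_j\big)^2}\Big].\tag{4}$$
For normalized images, the upper bound in [1] prescribes $\lambda=2$.

**Proposition 1.** *If $\operatorname{Var}(x_j)\le1$ for all $j$ and $\lambda\ge2$, then $g$ minimizes (4) over all measurable functions, and every minimizer equals $g$ $P$-almost everywhere.*

The proof is given in Appendix A. The proposition does not contradict the experiments in [1], which use larger masks and finite networks. It shows that the idealized bound leads back to the blind-spot denoiser.

### 3.2 Independent Noise: Is $\mathcal J$-Invariance All That It Implies?

Every explanation satisfies the *$\mathcal J$-invariance identities*
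$$\mathbb E[x_j\mid y,x_{-j}]=y_j,\qquad j=1,\dots,m.\tag{5}$$
They say that the noise is orthogonal to every $\mathcal J$-invariant function, even one that is given the clean image. We call a pair $(x,y)$ with $x\sim P$ that satisfies (5) a *weak explanation*.

Equation (3) holds for weak explanations. So does the *Noise2Same* bound, which follows from (5), normalization and the Cauchy–Schwarz inequality. So does any argument that uses only the diagonal form of the noise covariance.

**Theorem 1.**

*(a) If each pixel takes at most three values, every weak explanation has the same law of $(x,y)$ as some explanation.*

*(b) For each $m\ge2$, there is a law $P$ on $\{-2,-1,1,2\}^m$ for which $y=g(x)$ is a weak explanation, while every explanation has $N\le4$ and $R(g)\ge m-4$.*

The proof is given in Appendix B. Part (a) is a finite case of a tensor-product property of simplices [21]. The law in (b) adapts the nonlocal correlations of Popescu and Rohrlich [19] and Svetlichny [20]. Condition (5) plays the role of no-signalling, and $z$ that of a local hidden variable.

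For this law, any upper bound on $R(f)+N$ that is valid for all weak explanations is at least $V+\|f-g\|^2$. No such bound can certify an improvement on $g$, although the total error of $g$ is of order $m$. The example is artificial, but it shows that a complete theory needs more than (5).

## 4 The Proposed Noise2Knockoff Method

In this section, we describe all explanations by a symmetry, and then use this description to find the admissible denoisers.

### 4.1 Knockoff Bursts: Noisy Pairs without a Noise Model

**Definition 3.** A *knockoff burst* of length $k\ge2$ is a random array with rows $x^1,\dots,x^k\in\mathbb R^m$ such that $x^1\sim P$ and, for each pixel $j$, permuting $x^1_j,\dots,x^k_j$ leaves the law of the array unchanged.

The definition involves neither clean images nor noise, and its constraints are linear in the law of the array. *Noise2Noise* with input $x^1$ and target $x^2$ learns $u(x)=\mathbb E[x^2\mid x^1=x]$. Let $\mathcal K_k$ be the set of these functions, and let $\bar x=\frac1k\sum_ax^a$.

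**Theorem 2.** *Let $P$ have a finite second moment, and let $k\ge2$.*

*(a) For every burst, $(x^1,\bar x)$ is the noisy–clean pair of an explanation. Form $x'$ by taking each pixel from an independent, uniformly chosen row. Then $x^1$ and $x'$ are conditionally independent noisy copies under this explanation.*

*(b) Every explanation gives a burst with $x^1=x$, $u=b$ and $\mathbb E|\bar x-y|^2=N/k$. If its noise is symmetric given $z$, then $(x,2y-x)$ is a burst whose mean is exactly $y$.*

*(c) The sets $\mathcal B$ and $\mathcal K_k$ are closed and convex, and*
$$\mathcal B\ \subseteq\ \mathcal K_k\ \subseteq\ \mathrm{id}+\frac{k}{k-1}\,(\mathcal B-\mathrm{id}),\qquad \mathcal B=\bigcap_{k\ge2}\mathcal K_k.\tag{6}$$
*For the standard Gaussian law, the factor $k/(k-1)$ cannot be reduced.*

The proof is given in Appendix C. In particular, one knockoff determines the set of possible residuals $\mathrm{id}-b$ up to a factor of two, in any dimension. For symmetric noise, the possible clean images are exactly the midpoints between the noisy image and a knockoff of it.

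### 4.2 Noise2Knockoff: Training against the Worst Burst

A burst corresponds to some explanation, which need not be the true one. We therefore train against all of them:
$$\mathcal L_k(f)=\sup_{\text{bursts}}\mathbb E|f(x^1)-x^2|^2=\|f-\mathrm{id}\|^2+2\sup_{u\in\mathcal K_k}\langle f,\mathrm{id}-u\rangle.\tag{7}$$
We set $\mathcal K_\infty=\mathcal B$ and define $\mathcal L_\infty$ by the last expression. Let $\Pi_k$ be the nearest-point projection onto $\mathcal K_k$, and let $d_k(f)=\|f-\Pi_kf\|$. All of these objects depend only on $P$.

**Theorem 3.** *Let $P$ have a finite second moment, and let $2\le k\le\infty$.*

*(a) A denoiser is admissible if and only if it belongs to $\mathcal K_l$ for every finite $l\ge2$.*

*(b) For every denoiser $f$ and every explanation,*
$$R(\Pi_kf)\le R(f)-d_k(f)^2.$$
*No denoiser improves on $f$ by more than $d_\infty(f)^2$ under all explanations. Moreover,*
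$$\|\Pi_kf-\Pi_\infty f\|^2\le d_\infty(f)^2-d_k(f)^2\le\frac{2\,d_\infty(f)\sqrt V}{k-1}.$$

*(c) Under every explanation, $R(f)+N\le\mathcal L_k(f)$. The unique minimizer of $\mathcal L_k$ is $f_k=\Pi_kg$, and $\mathcal L_k(f_k)=V-d_k(g)^2$.*

*(d) The blind-spot denoiser is admissible if and only if some explanation has $y=g(x)$ almost surely.*

The proof is given in Appendix D. We call $f_k$ the *Noise2Knockoff* denoiser. It is never worse than any $\mathcal J$-invariant denoiser. Since $d_\infty(g)^2\le V$, its guaranteed gain is within $2V/(k-1)$ of the largest possible.

Part (d) gives a precise form to the thesis of [1]. The blind-spot denoiser can be strictly improved under all explanations at once, unless the data are compatible with its making no error at all. For example, it is inadmissible whenever two of its residuals $x_j-g(x)_j$ are correlated.

**An Example.** Let $P=\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and let $k$ be finite. Shuffling one pixel shows that $\operatorname{Cov}(x^1,x^2)=\Sigma-\Delta$ for a diagonal $\Delta\succeq0$. Also $\operatorname{Cov}(\bar x)=\Sigma-\frac{k-1}{k}\Delta\succeq0$. Every such $\Delta$ is realized by a Gaussian burst, whose regression is the linear part of $u$. Since $g$ is linear,
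$$f_k(x)=(I-\Delta\Sigma^{-1})x,$$
where $\Delta$ minimizes $\sum_j(V_j-\Delta_{jj})^2/V_j$ over diagonal matrices with $0\preceq\Delta\preceq\frac k{k-1}\Sigma$.

### 4.3 Learning from Finitely Many Images

Suppose that $P$ is supported on $[0,1]^m$, and let $\hat P_n$ be the empirical law of $n$ independent noisy images. Define $\hat{\mathcal L}_n(f)$ as the supremum of $\mathbb E|f(x^1)-x^2|^2$ over length-$k$ bursts of all laws on $[0,1]^m$ within Wasserstein-1 distance $1/\log n$ of $\hat P_n$.

**Proposition 2.** *Fix a finite $k$. Let $\hat f_n$ minimize $\hat{\mathcal L}_n$ to within $1/n$ over continuous maps $[0,1]^m\to[0,1]^m$. Then $\|\hat f_n-f_k\|\to0$ almost surely.*

The proof is given in Appendix E. We claim no rate of convergence.

## 5 Comparisons with Baselines

### 5.1 The Four-Level Distribution

For the law in Theorem 1(b), every explanation has $\langle\mathrm{id},\mathrm{id}-b\rangle=N\le4$. By (6), (7) and Theorem 3(c),
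$$R(f_2)\le\mathcal L_2(\mathrm{id})\le2\cdot2\cdot4=16,\qquad\text{whereas}\qquad R(g)\ge m-4.$$
One knockoff thus gains a factor of order $m$, where the $\mathcal J$-invariance identities certify no gain.

### 5.2 Image Manifolds

We now compare with supervised learning. Let $M\subset\mathbb R^m$ be a smooth embedded submanifold of dimension $d\ge1$, with tangent spaces $T_p$. Let $y$ have a fixed law supported on a compact set $S\subset M$, and let
$$x=y+\varepsilon\xi.$$
Given $y$, the $\xi_j$ are independent, with mean zero and variances $D_j(y)$. The functions $D_j$ are positive and continuous on $M$. The law of $\xi$ may depend on $\varepsilon$, provided that $\mathbb E|\xi|^4$ stays bounded. This includes Poisson noise at high photon counts.

Write $D=\operatorname{diag}(D_j)$. Let $Q(p)$ be the orthogonal projector onto $D(p)^{-1/2}T_p$, and let $h_j=Q_{jj}$ be the *leverage* of pixel $j$. Weighted least squares on the tangent space, with known variances, has risk $\varepsilon^2\tau$, where
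$$\tau=\mathbb E\sum_jD_j(y)h_j(y).$$
We use two conditions.

- **(C1)** No two images in $S$ differ in exactly one pixel.
- **(C2)** There is a continuous family of positive semidefinite matrices $Z(p)$, $p\in M$, with $Z(p)T_p=0$ and $Z_{jj}(p)=h_j(p)$ for all $j$.

**Theorem 4.**

*(a) Under (C1) and (C2), as $\varepsilon\to0$ and uniformly in $2\le k\le\infty$,*
$$R(f_k)\le\Big(1+\frac2{k-1}\Big)\varepsilon^2\tau+o(\varepsilon^2).$$

*(b) Suppose in addition that $\xi$ is Gaussian given $y$, and that $y$ has a continuous density on $M$. Then*
$$R(b)\ge\varepsilon^2\tau-o(\varepsilon^2),\qquad R(g)\ge\varepsilon^2\,\mathbb E\sum_j\frac{D_j(y)h_j(y)}{1-h_j(y)}-o(\varepsilon^2).$$

*(c) Condition (C2) holds if $D_jh_j\le(1-h_j)^2\min_iD_i$ on $M$ for all $j$. It also holds if, at every point of $M$, all $h_j<1$ and $D_jh_j/(1-h_j)$ does not depend on $j$.*

The proof is given in Appendix F. Condition (C2) is a weighted form of the ellipsoid-fitting condition in factor analysis, and part (c) adapts a construction of Saunderson et al. [18]. For equal variances, (C2) holds whenever all leverages are at most $0.38$. It also holds for any $d<m$ when the variances are equal and the leverages are equal.

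In the setting of (b), $R(f_\infty)/R(b)\to1$, while the ratio for every $\mathcal J$-invariant denoiser stays bounded away from one. For equal variances, that ratio is asymptotically at least $m/(m-d)$, by Jensen's inequality and $\sum_jh_j=d$.

*Noise2Knockoff* is not given the manifold or the variances. When the assumptions of Theorem 4 fail, it keeps the guarantee of Theorem 3.

## 6 Conclusion and Future Work

We characterized the admissible denoisers for unknown, zero-mean, conditionally independent noise. The characterization replaces the noise model by a shuffling symmetry, which can certify gains that the $\mathcal J$-invariance identities cannot. The main open problem is computational. The guarantee of (7) requires the supremum over bursts, and an imperfect adversary may underestimate it. Tractable upper bounds on this supremum for deep networks would make the method practical.

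## Broader Impact

Denoising without a noise model is useful in scientific imaging, where calibration and repeated exposures can be costly. Our guarantees concern average squared error under independent noise. They do not cover correlated noise or ensure that a rare feature is preserved, so raw measurements should be kept.

## A Proof of Proposition 1

Fix $j$ and put $q=f(x^{\setminus j})_j$. Since $q$ is independent of $x_j$ given $x_{-j}$,
$$\mathbb E(q-x_j)^2=V_j+\mathbb E(q-g(x)_j)^2.\tag{8}$$
Let $s$ and $t$ be the $L^2$ norms of $f(x)_j-x_j$ and $f(x)_j-q$. By (8) and the triangle inequality, $s+t\ge\sqrt{V_j}$. Since $\lambda\ge2\ge2\sqrt{V_j}$,
$$s^2+\lambda t\ge s^2+2\sqrt{V_j}\big(\sqrt{V_j}-s\big)=V_j+\big(\sqrt{V_j}-s\big)^2.$$
The function $g$ attains the value $V_j$ for every $j$. Any minimizer therefore has $s=\sqrt{V_j}$ and $t=0$. Equation (8) then gives $f(x)_j=q=g(x)_j$ almost surely. ∎

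## B Proof of Theorem 1

**(a)** Let $A_j$ be the alphabet of pixel $j$, and let $\nu$ be the law of $x$ given $y$. By (5), $\nu$ has mean $y$. If $y_j$ is the smallest or largest element of $A_j$, then $x_j=y_j$ under $\nu$, and we replace $A_j$ by $\{y_j\}$.

Let $W_j$ be the space of signed measures $w$ on $A_j$ with $\sum_a(a-y_j)w(a)=0$. For almost every $y$, condition (5) says that each slice of $\nu$ in direction $j$ lies in $W_j$. Hence $\nu\in W_1\otimes\dots\otimes W_m$.

We choose a basis of $W_j$. If $A_j=\{y_j\}$, we take the point mass. Otherwise $A_j$ has points strictly on both sides of $y_j$. Since $|A_j|\le3$, one side contains exactly one point $c_j$. For each $a\ne c_j$, let $w_{j,a}$ be the probability measure on $\{a,c_j\}$ with mean $y_j$. We have $w_{j,a}(a)>0$, so these $|A_j|-1$ measures are linearly independent and form a basis.

Expand
$$\nu=\sum_{a}\beta_a\bigotimes_jw_{j,a_j}.$$
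At the point $a=(a_1,\dots,a_m)$, only the term indexed by $a$ has mass. Thus $\beta_a=\nu(a)/\prod_jw_{j,a_j}(a_j)\ge0$. The coefficients sum to one and are measurable in $y$. Draw $y$, then $a$ with probabilities $\beta_a$, and then $x$ from the corresponding product measure. With $z=(y,a)$, this is an explanation with the required law.

**(b)** Let $a_j=\mathbf 1\{|x_j|=2\}$ and $s_j=\mathbf 1\{x_j<0\}$. Let $P(x)$ be proportional to $\prod_j|x_j|^{-1}$ on the set where
$$\sum_ja_j\equiv\sum_{i<j}s_is_j\pmod2,\tag{9}$$
and zero elsewhere. Given $x_{-j}$, exactly one positive and one negative value of $x_j$ satisfy (9). Their weights are proportional to $1/|x_j|$, so their mean is zero. Hence $g=0$, and $y=0$ is a weak explanation.

Now take any explanation. For almost every $z$, the conditional support of $x$ is a product set on which (9) holds. A pixel that is not constant on this set takes one value of each sign.

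Suppose that two pixels $i\ne j$ are not constant. Fix the other pixels and add (9) over the four choices of $(x_i,x_j)$. Every term except $s_is_j$ depends on at most one of these two pixels, so its sum is even. The term $s_is_j$ sums to one, which is a contradiction.

Thus at most one pixel is random given $z$, and its variance is at most $4$. It follows that $N\le4$ and $R(g)=\mathbb E|x|^2-N\ge m-4$. ∎

## C Proof of Theorem 2

**(a)** Let $X$ be the burst, and let $z(X)$ be the array obtained by sorting each column. Let $X^\sigma$ be obtained by applying an independent uniform permutation to each column. By Definition 3, $(z(X),X)$ and $(z(X),X^\sigma)$ have the same law.

Given $X$, the pixels in the first row of $X^\sigma$ are independent, and each is uniform on the $k$ entries of its column. This conditional law depends only on $z(X)$, so it is also the law of $x^1$ given $z(X)$. It is a product measure with mean $\bar x$.

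Given $X$, the image $x'$ has this same law. Hence $x^1$ and $x'$ are independent and identically distributed given $z(X)$.

**(b)** Put $x^1=x$, and draw $x^2,\dots,x^k$ as conditionally independent copies of $x$ given $z$. Given $z$, all entries are independent, and those in each column are identically distributed. The array is therefore a burst. We have $\mathbb E[x^2\mid x^1]=\mathbb E[y\mid x]$ and $\mathbb E|\bar x-y|^2=N/k$.

Swapping pixel $j$ of $(x,2y-x)$ changes the sign of $x_j-y_j$. For symmetric noise, this preserves the conditional law.

**(c)** *Inclusions.* Part (b) gives $\mathcal B\subseteq\mathcal K_k$. For any burst, symmetry gives $\mathbb E[x^a\mid x^1]=u(x^1)$ for all $a\ge2$. The explanation in part (a) therefore has supervised optimum
$$b=\frac1k\,\mathrm{id}+\frac{k-1}k\,u.\tag{10}$$
This proves the second inclusion.

*Convexity.* A mixture of bursts is a burst. A mixture of explanations is an explanation once the mixing label is added to $z$. The input always has law $P$, so the regressions mix with the same weights.

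*Closedness.* Let $b_n\in\mathcal B$ converge to $f$. In each explanation, we may replace $z$ by the tuple $\mu=(\mu_1,\dots,\mu_m)$ of conditional pixel laws. We have $\mathbb E\int t^2\,d\mu_j(t)=\mathbb Ex_j^2$, and the probability measures with second moment at most a given constant form a weakly compact set. By Markov's inequality, the laws of $\mu$ are tight. Pass to a weakly convergent subsequence.

Let $x,x'$ be independent draws from $\bigotimes_j\mu_j$. Taking product measures is weakly continuous, so the laws of $(x,x')$ converge to the corresponding law for the limit. Both marginals remain $P$. The limit is thus an explanation, with some optimum $b$.

For bounded continuous $h$, the variables $h(x)\cdot x'$ are uniformly integrable, because $x'\sim P$. Hence $\langle h,b_n\rangle\to\langle h,b\rangle$, which gives $f=b$.

The same last step shows that $\mathcal K_k$ is closed. Indeed, the laws of bursts are tight because every row has law $P$, and Definition 3 is preserved under weak limits.

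*Intersection.* If $u\in\mathcal K_k$ for all $k$, the functions in (10) lie in $\mathcal B$ and converge to $u$. Thus $u\in\mathcal B$.

*Sharpness.* Let $\xi^1,\dots,\xi^k$ be independent standard Gaussian images, and put $x^a=\sqrt{k/(k-1)}\,(\xi^a-\bar\xi)$. This is a burst for $\mathcal N(0,I)$, with $u=-\mathrm{id}/(k-1)$. If $u=\mathrm{id}+c(b-\mathrm{id})$ with $0<c<k/(k-1)$, then $b$ is a negative multiple of $\mathrm{id}$. But every $b\in\mathcal B$ has $\langle b,\mathrm{id}\rangle=\mathbb E|y|^2\ge0$. ∎

## D Proof of Theorem 3

We prove (b) first.

**(b)** Since $\mathcal K_k$ is closed and convex and contains $\mathcal B$, every $b\in\mathcal B$ satisfies
$$\|f-b\|^2\ge d_k(f)^2+\|\Pi_kf-b\|^2.\tag{11}$$
Together with (1), this gives the risk inequality. Under an explanation with $b=\Pi_\infty f$, equation (1) shows that no denoiser improves on $f$ by more than $d_\infty(f)^2$.

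Taking $b=\Pi_\infty f$ in (11) gives the first inequality of the last display in (b). For the second, let $k$ be finite and write $\Pi_kf=\mathrm{id}+\frac k{k-1}(b-\mathrm{id})$ with $b\in\mathcal B$. By Jensen's inequality and (3), $\|b-\mathrm{id}\|^2\le N\le V$. Hence
$$0\le d_\infty(f)-d_k(f)\le\|\Pi_kf-b\|\le\frac{\sqrt V}{k-1}.$$
Multiplying by $d_\infty(f)+d_k(f)\le2d_\infty(f)$ gives the claim.

**(a)** If $f\in\mathcal B$, then by (1) it is the unique risk minimizer of some explanation, so it is admissible. If $f\notin\mathcal B$, then $d_\infty(f)>0$, and $\Pi_\infty f$ is strictly better under every explanation. Now apply (6).

**(c)** The upper bound follows from (2), (6) and (7). Expanding (7),
$$\mathcal L_k(f)=\|\mathrm{id}\|^2+\|f\|^2-2\inf_{u\in\mathcal K_k}\langle f,u\rangle.$$
Let $u_*$ be the element of least norm in $\mathcal K_k$. Then $\langle u_*,u\rangle\ge\|u_*\|^2$ on $\mathcal K_k$, so $\mathcal L_k(u_*)=\|\mathrm{id}\|^2-\|u_*\|^2$. For general $f$, choosing $u=u_*$ gives
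$$\mathcal L_k(f)\ge\mathcal L_k(u_*)+\|f-u_*\|^2.\tag{12}$$
Thus $u_*$ is the unique minimizer.

By (5), $\langle b,g\rangle=\langle\mathrm{id},g\rangle=\|g\|^2$ for all $b\in\mathcal B$. By (6), the same holds for all $u\in\mathcal K_k$, so $\|u-g\|^2=\|u\|^2-\|g\|^2$. Hence $u_*=\Pi_kg$. The minimum value follows from $V=\|\mathrm{id}\|^2-\|g\|^2$.

**(d)** By (5), $x-y$ is orthogonal to $y-g(x)$. Therefore
$$R(g)=\mathbb E\big[(y-g(x))\cdot(x-g(x))\big]=\langle b-g,\mathrm{id}-g\rangle.$$
If $b=g$, this gives $y=g(x)$ almost surely. Conversely, $y=g(x)$ implies $b=g$. The claim follows from the proof of (a). ∎

## E Proof of Proposition 2

Apply Hoeffding's inequality to the cells of a regular grid with about $n^{1/4}$ cells, followed by the Borel–Cantelli lemma. Almost surely, $W_1(\hat P_n,P)\le1/\log n$ for all large $n$. For these $n$ and every continuous $f:[0,1]^m\to[0,1]^m$,
$$\mathcal L_k(\hat f_n)\le\hat{\mathcal L}_n(\hat f_n)\le\hat{\mathcal L}_n(f)+1/n.$$

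Choose bursts that attain $\hat{\mathcal L}_n(f)$ to within $1/n$. They take values in a compact set, and every weak limit point is a burst for $P$. Hence $\limsup_n\hat{\mathcal L}_n(f)\le\mathcal L_k(f)$.

The function $f_k$ is a conditional expectation with values in $[0,1]^m$, so it is an $L^2(P)$ limit of such continuous maps. By (7), $\sqrt{\mathcal L_k}$ is 1-Lipschitz. It follows that $\mathcal L_k(\hat f_n)\to\mathcal L_k(f_k)$, and (12) gives $\|\hat f_n-f_k\|\to0$. ∎

## F Proof of Theorem 4

**(a)** We construct an oracle denoiser $w$ and show that, to first order, no explanation has a larger covariance between $w$ and the noise than the true one. The oracle appears only in the analysis.

*Step 1: every explanation has small noise.* No coordinate vector $e_j$ lies in a tangent space. Otherwise $h_j=1$ and $Z_{jj}=0$, contrary to (C2). We claim that there is an $L$ with
$$|p-q|\le L\,|p_{-j}-q_{-j}|\qquad\text{for all }p,q\in S\text{ and all }j.\tag{13}$$
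If not, compactness gives a convergent sequence of pairs that violate (13) with growing constants. Distinct limits contradict (C1). Equal limits give a tangent direction $\pm e_j$.

By (13) and Lipschitz extension, there is an $L$-Lipschitz function $\gamma_j$ on $\mathbb R^{m-1}$ with $\gamma_j(p_{-j})=p_j$ on $S$. Under the true explanation, $x_j-\gamma_j(x_{-j})$ and $\operatorname{dist}(x,S)$ have $L^4$ norms $O(\varepsilon)$. These norms depend only on $P$.

Take any explanation $(z',x)$, with clean image $y'$ and noise $\eta=x-y'$. Then
$$\eta_j=x_j-\gamma_j(x_{-j})-\mathbb E\big[x_j-\gamma_j(x_{-j})\mid z',x_{-j}\big],$$
so $\mathbb E|\eta|^4=O(\varepsilon^4)$. Let $p$ be a measurably chosen nearest point of $S$ to $y'$. Since $|x-p|\le2|\eta|+\operatorname{dist}(x,S)$,
$$\mathbb E|x-p|^4=O(\varepsilon^4),\tag{14}$$
uniformly over explanations.

*Step 2: two test functions.* Put $H=D^{1/2}QD^{-1/2}$ and $C=Z^{1/2}$. Both are continuous. The matrix $H(p)$ is a projection onto $T_p$ with diagonal entries $h_j(p)$, and $C(p)T_p=0$.

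Let $\pi$ be the nearest-point map on a tubular neighborhood of $M$. Near $S$, define
$$w(x)=\pi(x)+H(\pi(x))\,(x-\pi(x)),\qquad r(x)=C(\pi(x))\,(x-\pi(x)).$$
Extend both to bounded functions on $\mathbb R^m$ with a cutoff. The derivative of $\pi$ at $p$ is the orthogonal projector onto $T_p$. Hence, for all $p\in S$ and $x\in\mathbb R^m$,
$$|w(x)-p-H(p)(x-p)|+|r(x)-C(p)(x-p)|\le\omega(|x-p|)\,|x-p|,$$
where $\omega$ is bounded and nondecreasing, and $\omega(t)\to0$ as $t\to0$.

For the point $p$ of Step 1, split according to whether $|x-p|\le\sqrt\varepsilon$. By (14), the right side has $L^2$ norm $o(\varepsilon)$, uniformly over explanations.

*Step 3: comparing explanations.* The points $p$ and $y'$ are functions of $z'$. Given $z'$, the noise $\eta$ is centered and has diagonal covariance. Step 2 therefore gives
$$\mathbb E[w(x)\cdot\eta]=\mathbb E\sum_jh_j(p)\eta_j^2+o(\varepsilon^2),$$
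$$\mathbb E|r(x)|^2=\mathbb E|C(p)(y'-p)|^2+\mathbb E\sum_jZ_{jj}(p)\eta_j^2+o(\varepsilon^2).$$
Since $Z_{jj}=h_j$, the first quantity is at most the second plus $o(\varepsilon^2)$. The second depends only on $P$. Under the true explanation we have $p=y'=y$, and both quantities equal $\varepsilon^2\tau+o(\varepsilon^2)$. Thus
$$\sup_{b'\in\mathcal B}\langle w,\mathrm{id}-b'\rangle=\varepsilon^2\tau+o(\varepsilon^2).\tag{15}$$

*Step 4: conclusion.* Under the true explanation,
$$R(w)=\varepsilon^2\,\mathbb E\operatorname{tr}(HDH^\top)+o(\varepsilon^2)=\varepsilon^2\tau+o(\varepsilon^2).$$
By (2) and Step 3, $\|w-\mathrm{id}\|^2=N-\varepsilon^2\tau+o(\varepsilon^2)$. Theorem 3(c), (6), (7) and (15) now give
$$R(f_k)\le\mathcal L_k(w)-N\le\Big(\frac{2k}{k-1}-1\Big)\varepsilon^2\tau+o(\varepsilon^2).$$
Here $k/(k-1)$ is read as $1$ when $k=\infty$. The error term is uniform because $k/(k-1)\le2$.

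**(b)** Let $\rho$ be the density of $y$. The law of $(y,\xi)$ no longer depends on $\varepsilon$. Fix $(y,\xi)$ with $\rho(y)>0$, and put $x=y+\varepsilon\xi$. The posterior density at $p\in M$ is proportional to
$$\rho(p)\prod_iD_i(p)^{-1/2}\exp\Big(-\frac{(x_i-p_i)^2}{2\varepsilon^2D_i(p)}\Big).$$

Near $y$, write $M$ as a graph over $T_y$, so that $p=y+\varepsilon t+O(\varepsilon^2|t|^2)$ with $t\in T_y$. As a function of $t$, the display converges to a multiple of $\exp\big(-\frac12\sum_i(\xi_i-t_i)^2/D_i(y)\big)$. It is dominated by a multiple of $e^{-c|t|^2}$, and the rest of $S$ has exponentially small mass. The posterior law of $(p-y)/\varepsilon$ therefore converges weakly to a Gaussian law on $T_y$, with covariance $\Gamma=D^{1/2}QD^{1/2}$ evaluated at $y$.

Variance is lower semicontinuous under weak convergence, and $R(b)$ is the expected total posterior variance. Fatou's lemma gives $\liminf\varepsilon^{-2}R(b)\ge\mathbb E\operatorname{tr}\Gamma=\tau$.

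Next, $R(g)=\sum_j\mathbb E\operatorname{Var}(y_j\mid x_{-j})$. Repeat the argument without the factor $i=j$, using (13) for the domination. By the Sherman–Morrison formula, the limiting variance of coordinate $j$ is
$$\frac{\Gamma_{jj}}{1-\Gamma_{jj}/D_j}=\frac{D_jh_j}{1-h_j}.$$
Fatou's lemma gives the second inequality.

**(c)** For $\lambda\in[0,\infty)^m$, put
$$Z=D^{-1/2}(I-Q)\operatorname{diag}(\lambda)(I-Q)D^{-1/2}.$$
This matrix is positive semidefinite and annihilates $T_p$. The equations $Z_{jj}=h_j$ read
$$\lambda_j=\frac{D_jh_j-\sum_{i\ne j}Q_{ij}^2\lambda_i}{(1-h_j)^2}.\tag{16}$$
Since $Q$ is an orthogonal projector, $\sum_{i\ne j}Q_{ij}^2=h_j(1-h_j)$.

Under the first condition, the right side of (16) maps the cube $[0,\min_iD_i]^m$ into itself. That condition also gives $h_j\le(3-\sqrt5)/2$. The map is thus a contraction in the maximum norm, with ratio at most $\max_jh_j/(1-h_j)<0.62$. Its fixed point lies in the cube and solves a nonsingular linear system with continuous coefficients. It is therefore nonnegative and continuous in $p$.

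Under the second condition, take every $\lambda_i$ equal to the common value of $D_jh_j/(1-h_j)$. This choice is continuous and solves (16). ∎
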